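# Quantile-Dependent Interactive Effects with Small Cells: Minimax Rates for Average Policy Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Gao, Oka and Whang (2022) estimate group-level policy effects in a quantile model whose factors and loadings vary with the quantile level. They require very large group-time cells and leave the case of small cells open. We find minimax rates for the mean policy effect, and for other polynomially weighted averages of quantile effects, with $S$ groups, $T$ periods and $N$ individuals of each covariate type per cell. The model is assumed to hold at all quantile levels, with strong factors, $p$ times differentiable curves, conditionally independent errors and a non-vanishing share of pre-treatment periods. For $T$ at most polynomial in $S$, the rate is $S^{-1/2}+\epsilon$, where $\epsilon=[N\min(N,\log S)]^{-p}$. If the factors are stationary and mixing, the loadings overlap and $T\ge S^{1/(4p)}$, the rate is $S^{-1/2}+\min\{\epsilon,(ST)^{-1/4}\}$. With such factors and loadings, root-$S$ estimation is possible exactly when $N\gtrsim S^{1/(2p)}/\log S$ or $T\gtrsim S$. The lower bounds come from an example in which invisible oscillations of a factor and its loading multiply into a weak confounding factor.

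## 1 Introduction

Many policies are assigned to industries or regions and evaluated with repeated cross-sections of individuals. Chetverikov, Larsen and Palmer (2016) estimate their distributional effects by a quantile regression in each cell, followed by a regression across cells. Xu, Gao, Oka and Whang (2022), hereafter XGOW, add the interactive fixed effects of Bai (2009) to the second regression. Both their factors and their loadings depend on the quantile level.

XGOW obtain the rate $S^{-1/2}$ when $T\asymp S$ and every cell has at least of order $S^3\log S$ individuals. Their Section 2.2 leaves open how to proceed when cells are small. Later work improves the treatment of additive effects: Melly and Pons (2025) weaken the cell-size condition for grouped data, while Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) correct the bias of fixed-effects quantile regression. Khan and Tamer (2026) study identification in short quantile panels. We know of no published lower bound for the model of XGOW.

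We study the mean policy effect and similar averages over quantile levels, because they isolate the cost of the interactive term. With additive group and time effects, difference-in-differences on cell means estimates the mean effect at rate $S^{-1/2}$ even when $N=1$. With interactive effects, the cell mean contains $\int_0^1 f_t(u)'\lambda_s(u)\,du$. This matrix can have arbitrarily high rank although there is only one factor at each level $u$.

The paper makes three contributions.

First, we construct an example. A cell of $N$ individuals cannot resolve oscillations in $u$ below some wavelength $h$. Smoothness allows such oscillations to have amplitude $h^p$. If a factor and its loading both oscillate, their product has a slowly varying part of size $h^{2p}$, which confounds the policy. For fixed $N$, the mean effect is then not identified.

Second, we show that $h^{2p}$ is the exact cost, by giving an estimator that attains it. For Lipschitz densities ($p=2$) and $T$ polynomial in $S$, root-$S$ estimation is possible if and only if $N\gtrsim S^{1/4}/\log S$.

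Third, we determine when periods can replace individuals. Neither stationary factors nor overlapping loadings improve the rate alone. Together they give root-$S$ estimation of the mean effect with $N=1$ when $T\gtrsim S$, which is the regime of XGOW. If $T=o(S)$, the full cell size is needed again.

These statements concern averaged effects under the assumptions of Section 3.1. The upper bounds do not cover an unrestricted effect at a single quantile.

Several ingredients are borrowed. The moment matching follows Lepski, Nemirovski and Spokoiny (1999), and the resolution $[N\min(N,\log S)]^{-1/2}$ appears for binomial mixtures in Vinayak et al. (2019). Our first estimator combines the L-moments of Hosking (1990), the quasi-differencing of Holtz-Eakin, Newey and Rosen (1988) and Callaway and Karami (2023), and the small bias of series projections (Newey, 1994). The second builds on balancing under latent confounding (Imbens, Kallus and Mao, 2021; Arkhangelsky and Hirshberg, 2023), with a loss from Rousseeuw (1984). The scale $(ST)^{-1/4}$ is the threshold for recovering a weak singular vector of a rectangular matrix (Cai and Zhang, 2018). For slopes in mean regressions, weak and infinite-rank factor structures are treated by Armstrong, Weidner and Zeleneev (2022) and Freeman and Weidner (2023).

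Section 2 gives the model and the estimators, Section 3 the rates, and Section 4 their meaning for treatment parameters. Section 5 concludes. Proofs are in the supplement.

## 2 Model and Estimation

Let $\|\cdot\|$ be the Euclidean or Frobenius norm. For curves on $[0,1]$, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the $L^2$ inner product and norm, and put $\|v\|_{(p)}=\max_{i\le p}\sup_u\|v^{(i)}(u)\|$. Let $P_0,P_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\Pi_K$ project on the first $K$ of them. Moments for treated and control groups carry the subscripts 1 and 0.

### 2.1 Model

There are $S_1$ treated groups ($d_s=1$) and $S_0$ controls. The policy starts at $T_0$, so $d_{sl}=d_s1\{l\ge T_0\}$ in period $l$. Each cell $(s,l)$ contains $N$ individuals at each of $J$ linearly independent covariate values, which form the rows of a fixed matrix $Z$. Race-by-gender strata are an example, and $J=1$ is allowed. Outcomes satisfy

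$$y_{isl}=z_{isl}'\alpha_{sl}(U_{isl}),$$

$$\alpha_{jsl}(u)=\beta_j(u)+\delta_{jl}(u)d_{sl}+f_{jl}(u)'\lambda_{js}(u)+\eta_{jsl}(u),\qquad u\in[0,1].\tag{1}$$

Here $f_{jl}(u),\lambda_{js}(u)\in\mathbb R^r$, and the $U_{isl}$ are i.i.d. uniform and independent of the curves. Equation (1) is the empirical specification of XGOW, imposed at every quantile level. We write $f_l,\lambda_s,\eta_{sl}$ for the collections of curves over $j$.

Fix a period $t\ge T_0$, a vector $z\ne0$ and a polynomial $\phi\ne0$. The parameter is

$$\theta=\int_0^1\phi(u)\,z'\delta_{\cdot t}(u)\,du .$$

The mean effect corresponds to $\phi=1$.

### 2.2 Estimation

Let $n=\lfloor(T_0-1)/3\rfloor$, $\mathcal A=\{1,\dots,n\}$ and $\mathcal B=\{n+1,\dots,2n\}$. Two estimators share a first step.

*Step 1.* In each stratum of each cell, order the outcomes as $y_{(1)}\le\dots\le y_{(N)}$. Put

$$b_i(u)=\binom{N-1}{i-1}u^{i-1}(1-u)^{N-i},\qquad \mu_k=\prod_{i=1}^k\frac{N-i}{N+i}.$$

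For an integer $K\le N$, form the curve $\sum_{k<K}\mu_k^{-1}\langle\sum_i y_{(i)}b_i,P_k\rangle P_k$. Stack the $J$ curves and multiply by $Z^{-1}$ to obtain $\hat\alpha_{sl}$.

Each second step treats one coefficient $j$ at a time, so we omit $j$.

*Step 2a (quasi-differencing).* Use

$$K=\max\Big\{1,\Big\lfloor\sqrt{N\min(N,\log S)/(64p)}\Big\rfloor\Big\}.$$

Let $\hat\alpha_{\mathcal A}$ and $\hat\alpha_{\mathcal B}$ stack the periods in the two blocks. At each $u$, compute from sample moments across groups

$$\hat M_1=n^{-1}\widehat{\mathrm{Cov}}_0(\hat\alpha_{\mathcal A},\hat\alpha_{\mathcal B}),\qquad \hat M_2=n^{-1/2}\widehat{\mathrm{Cov}}_0(\hat\alpha_{\mathcal B},\hat\alpha_t),$$

$$\hat M_3=n^{-1/2}(\hat E_1-\hat E_0)\hat\alpha_{\mathcal A},\qquad \hat M_4=(\hat E_1-\hat E_0)\hat\alpha_t .$$

The covariances are the unbiased ones. Let $\Phi(M)$ be $M_4-M_2'[M_1]_r^+M_3$ clipped to $[-2C_M,2C_M]$. Here $[M_1]_r^+$ is the pseudo-inverse of a best rank-$r$ approximation, and $C_M$ is the bound in Assumption 3.2. Return $\int\phi(u)\Phi(\hat M(u))\,du$.

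*Step 2b (balancing).* Use $K=\deg\phi+1$ and put $Y_{sl}=\langle\phi,\hat\alpha_{sl}\rangle$. For $J=1$, $Z=1$ and $\phi=1$ this is the cell mean. For weights $w\in\mathbb R^{S_0}$, define

$$I_l(w)=S_1^{-1}\sum_{s:d_s=1}Y_{sl}-\sum_{s:d_s=0}w_sY_{sl}.$$

Let $\mathcal V$ be the span of the vectors $(Y_{sl})_{s:d_s=0}$, $l\in\mathcal B$. Given an error probability $\kappa$, let $q(w)$ be the smallest $x$ such that $|I_l(w)|>x$ for at most a fraction $\kappa/(3J)$ of $l\in\mathcal A$. Let $\hat w$ minimize $q(w)+\|w\|$ over $\mathcal V$, and return $I_t(\hat w)$.

Combining the $J$ outputs with the coefficients $z$ gives $\hat\theta_a$ and $\hat\theta_b$. The second estimator uses neither $r$ nor $p$. Its objective is not convex, and we make no claim about computing time.

## 3 Asymptotic Properties

### 3.1 Assumptions

Fix constants $c_M,C_M>0$.

**Assumption 3.1.**
(i) The $d_s$ are nonrandom, $\min(S_0,S_1)\ge c_MS$, $n\ge c_MT$ and $N>\deg\phi$.
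(ii) The $\lambda_s$ are mutually independent and independent of the factors. They have one law among treated groups and another among controls.
(iii) Given all factors and loadings, the $\eta_{sl}$ are independent across cells with mean zero, and the law of $\eta_{sl}$ depends only on $(l,d_s,\lambda_s,f_l)$.

Part (ii) permits selection on the loadings, and the factors may be random or fixed. Part (iii) is stronger than the weak dependence allowed by XGOW.

**Assumption 3.2.** For an integer $p\ge1$, every curve on the right of (1) has $\|\cdot\|_{(p)}\le C_M$. Every coordinate of $Z\alpha_{sl}$ has derivative at least $c_M$.

For $p=2$, conditional densities are bounded above and below on their supports and have bounded derivatives there. This is the smoothness that XGOW impose near a quantile.

**Assumption 3.3.**
(i) $\mathrm{Var}_0(\lambda_{js}(u))\succeq c_MI_r$ for all $j,u$.
(ii) With probability at least $1-C_M/n$, we have $n^{-1}\sum_{l\in\mathcal T}f_{jl}(u)f_{jl}(u)'\succeq c_MI_r$ for all $j,u$ and $\mathcal T\in\{\mathcal A,\mathcal B\}$.

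Thus there are exactly $r$ strong factors at every quantile level. The last two assumptions are optional.

**Assumption 3.4 (overlap).** The treated law of $\lambda_s$ has a density $\omega$ with respect to the control law, and $E_0\omega^2\le C_M$.

**Assumption 3.5 (stationarity).** The sequence $(f_l)$ is stationary and absolutely regular ($\beta$-mixing), with coefficients bounded by a fixed sequence $\varrho(k)\downarrow0$.

No mixing rate is required. Let $\mathcal P$ be the class of models satisfying Assumptions 3.1–3.3 for a given design. The subclasses $\mathcal P_{\rm ov}$, $\mathcal P_{\rm st}$ and $\mathcal P_{\rm both}$ add Assumption 3.4, Assumption 3.5, and both.

### 3.2 Asymptotic Results

Fix $\kappa\in(0,1/8]$. For a class $\mathcal Q$, define

$$R(\mathcal Q)=\inf\Big\{x:\ \sup_{\mathbb P\in\mathcal Q}\mathbb P(|\hat\theta-\theta|>x)\le\kappa\ \text{ for some estimator }\hat\theta\Big\}.$$

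This is the smallest half-length of a fixed-length confidence interval of level $1-\kappa$. Estimators may use all the individual data. Put

$$\epsilon=[N\min(N,\log S)]^{-p}.$$

Constants $c,C$, including those implicit in $\asymp$, may depend on $(p,r,Z,z,\phi,\kappa,\varrho,c_M,C_M)$ but not on $(S,T,N)$. We take $c_M$ small enough and $C_M$ large enough, depending on $(p,r,Z,z,\phi)$, for the classes to contain our examples.

**Theorem 3.1.** Let $S,T\ge C$.

(i) $R(\mathcal P)\le C(S^{-1/2}+\epsilon)$, and $\hat\theta_a$ attains this bound.

(ii) If $T\le S^{C_M}$, then
$$R(\mathcal P)\asymp R(\mathcal P_{\rm ov})\asymp R(\mathcal P_{\rm st})\asymp S^{-1/2}+\epsilon .$$

(iii) There are two models in $\mathcal P_{\rm ov}$ that generate the same law of the data and whose values of $\theta$ differ by at least $cN^{-2p}$.

Part (iii) holds however large $S$ and $T$ are. With bounded cells, therefore, no estimator is uniformly consistent over $\mathcal P_{\rm ov}$. This includes one-step estimators of the kind that XGOW discuss.

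**Theorem 3.2.** Let $S,T\ge C$.

(i) $R(\mathcal P_{\rm both})\ge c\,[S^{-1/2}+\min\{\epsilon,(ST)^{-1/4}\}]$.

(ii) If $T\ge S^{1/(4p)}$, then $\hat\theta_b$ attains the bound $C[S^{-1/2}+(ST)^{-1/4}]$ over $\mathcal P_{\rm both}$. In that case
$$R(\mathcal P_{\rm both})\asymp S^{-1/2}+\min\{\epsilon,(ST)^{-1/4}\}.$$

**Corollary 3.1.** As $S,T\to\infty$, $R(\mathcal P_{\rm both})=O(S^{-1/2})$ if and only if
$$\liminf\ \max\Big\{\frac TS,\ \frac{N\log S}{S^{1/(2p)}}\Big\}>0 .$$

To see the mechanism, take

$$f_l(u)=1+\sigma\zeta_l\cos(\pi u/h),\qquad \lambda_s(u)=\lambda_s^0+\sigma\xi_s\cos(\pi u/h).$$

The group-level error can be arranged to conceal the oscillating terms of the product when $h^2\lesssim[N\min(N,\log S)]^{-1}$. What remains is $\lambda_s^0+\sigma^2\zeta_l\xi_s/2$, which contains a second, weak factor. Smoothness requires $\sigma^2\lesssim\epsilon$. The controls cannot reveal $\zeta_t$ while $\sigma^2\lesssim(ST)^{-1/4}$. These two constraints give the minimum in Theorem 3.2.

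## 4 Treatment Effects for Group-Level Policy

In the potential-outcome framework of XGOW (their Theorem 4.1), $z'\delta_{\cdot t}(u)$ is the average quantile treatment effect on the treated for type $z$. Our parameter covers three summaries:

- With $\phi=1$, it is the mean effect on the treated.
- With $\phi=1$ and $z=z_2-z_1$, it is the effect on the mean gap between two types, an integral of their between-inequality effect.
- With $\phi(u)=4u-2$, it is the effect on the Gini mean difference, an integral of their within-inequality effect. This needs only $N\ge2$.

The results also bear on the effect curve itself.

**Corollary 4.1.** Under their respective conditions:

(i) The lower bounds of Theorems 3.1 and 3.2 hold for the $L^1[0,1]$ error of any estimator of $z'\delta_{\cdot t}(\cdot)$.

(ii) If $\delta_{\cdot t}$ is a polynomial of known, fixed degree $k<N$, the upper bounds hold for $z'\delta_{\cdot t}(u_0)$ at any fixed $u_0$. They then also hold for the between- and within-inequality effects at fixed quantile levels.

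For example, if the effect curve is quadratic and $T\gtrsim S$, three individuals of each type per cell give root-$S$ estimates of these parameters over $\mathcal P_{\rm both}$.

## 5 Conclusion

Letting both factors and loadings vary with the quantile level makes even the mean policy effect costly to estimate from small cells. Under Assumptions 3.1–3.3, with $T$ polynomial in $S$, the cost is of exact order $\epsilon$. Under stationarity and overlap, the root-$S$ rate requires either large enough cells or a panel at least proportional in length to the number of groups. We have not determined the exact rate over $\mathcal P_{\rm both}$ when $T<S^{1/(4p)}$. Our upper bounds also leave out continuous covariates and serially dependent errors.

# Supplementary Materials

Section S.1 proves the results of the main text, using the lemmas of Section S.2. Section S.3 states the published results on which we rely.

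## S.1 Proofs of the Main Results

### S.1.1 Upper bounds

**Proof of Theorem 3.1(i).** Fix $j$, and condition on factors for which the event in Assumption 3.3(ii) holds. Let $M(u)$ be the population version of $\hat M(u)$ with $\alpha$ in place of $\hat\alpha$. Let $F_{\mathcal T}$ have rows $n^{-1/2}f_l(u)'$, $l\in\mathcal T$. Put $\Sigma=\mathrm{Var}_0(\lambda_s(u))$ and $\bar\lambda=(E_1-E_0)\lambda_s(u)$. Assumption 3.1 gives

$$M_1=F_{\mathcal A}\Sigma F_{\mathcal B}',\quad M_2=F_{\mathcal B}\Sigma f_t,\quad M_3=F_{\mathcal A}\bar\lambda,\quad M_4=\delta_t+f_t'\bar\lambda .$$

Both $F_{\mathcal A}$ and $F_{\mathcal B}$ have full column rank, so $\Phi(M(u))=\delta_t(u)$.

*(a) Expansion.* The matrix $M_1'M_1$ has $r$ eigenvalues in $[c_M^4,C]$, and its other eigenvalues are zero. For $G$ within a fixed small distance of $M_1$,

$$[G]_r^+=\frac1{2\pi\mathrm i}\oint x^{-1}(xI-G'G)^{-1}dx\;G',$$

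where the contour is fixed and encloses $[c_M^4,C]$ but not zero. The resolvents have bounded operator norm. Hence, in a fixed neighborhood of $M(u)$, the clipping is inactive and the derivatives of $\Phi$ of each order are bounded independently of $n$.

Since $\|M\|_{(p)}\le C$, the curve $\Psi=\phi\nabla\Phi(M)$ has $\|\Psi\|_{(p)}\le C$. Moreover,

$$\Big|\int\phi\,[\Phi(\hat M)-\delta_t]-\langle\Psi,\hat M-M\rangle\Big|\le C\|\hat M-M\|_2^2.\tag{S.1}$$

The corresponding pointwise bound follows from Taylor's theorem inside the neighborhood and from boundedness of $\Phi$ outside it.

*(b) Bias.* Each block of $M$ has the form $E[v_1v_2']$, or is a difference of two such terms. Here $v_1,v_2$ are among $n^{-1/2}\alpha_{\mathcal A}$, $n^{-1/2}\alpha_{\mathcal B}$, $\alpha_t$, their centered versions, and the constant 1. In particular, $\|v_i\|_{(p)}\le C$.

The curves $v_1$ and $v_2$ never share a period. By Lemma S.1, $\bar M=E\hat M$ is therefore obtained by replacing $v_i$ with $\Pi_Kv_i=v_i-e_i$. Thus $\bar M-M$ consists of terms

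$$E[-e_1v_2'-v_1e_2'+e_1e_2'].$$

Lemma S.4 gives $\|e_i\|_2\le CK^{-p}$ and $\sup_u\|e_i(u)\|\le C$. Hence $\|\bar M-M\|_2\le CK^{-p}$.

Let $\Psi_*$ be the matching block of $\Psi$. Since $e_1$ is orthogonal to polynomials of degree below $K$,

$$|\langle\Psi_*,e_1v_2'\rangle|=|\langle e_1,(I-\Pi_K)\Psi_*v_2\rangle|\le CK^{-2p}.$$

The second term is symmetric, and the third is at most $C\|e_1\|_2\|e_2\|_2$. Hence $|\langle\Psi,\bar M-M\rangle|\le CK^{-2p}\le C\epsilon$.

*(c) Variance.* Put $\vartheta(u)=e^{2K^2/N}N^{-1}\sum_{k<K}P_k(u)^2$. Given all the true curves, the $\hat\alpha_{sl}(u)$ are independent. By Lemmas S.1 and S.4, their second moments are at most $C(1+\vartheta(u))$.

A sample covariance is a U-statistic of order two. Its variance is therefore at most $C/S$ times the second moment of its kernel. It follows that $E\|\hat M(u)-\bar M(u)\|^2\le C(1+\vartheta(u)^2)/S$. The function $\sum_{k<K}P_k^2$ has integral $K$ and is at most $K^2$, so

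$$\int\vartheta^2\le e^{4K^2/N}K^3N^{-2}\le CS^{1/(16p)}(\log S)^{3/2}N^{-1/2}.$$

If $N\ge S^{1/(4p)}$, this is bounded. Otherwise $\epsilon^2\ge S^{-1/2}(\log S)^{-2p}$, and so $S^{-1}\int\vartheta^2\le C\epsilon^2$. In both cases,

$$E\|\hat M-\bar M\|_2^2\le C(S^{-1}+\epsilon^2).$$

Insert (b) and (c) in (S.1) and apply Markov's inequality to each $j$. The excluded factor paths have probability at most $C_M/n\le\kappa/2$. $\square$

**Proof of Theorem 3.2(ii).** Fix $j$. Put $\kappa'=\kappa/(12J)$ and $\rho=S^{-1/2}+(Sn)^{-1/4}$. Define $\tilde f_l=\phi\cdot(\beta,f_l')'$ and $\tilde\lambda_s=(1,\lambda_s')'$. Since $\Pi_K\phi=\phi$, Lemma S.1 gives

$$Y_{sl}=\langle\phi,\delta_l\rangle d_{sl}+\langle\tilde f_l,\tilde\lambda_s\rangle+\varepsilon_{sl}.$$

Given factors and loadings, the $\varepsilon_{sl}$ are independent and centered. They are bounded by $C$, because $K$ is fixed and $\mu_k\ge c$ for $k<K\le N$. Define

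$$v(w)=S_1^{-1}\sum_{d_s=1}\tilde\lambda_s-\sum_{d_s=0}w_s\tilde\lambda_s ,$$

and let $\varepsilon_l(w)$ be the same contrast of the $\varepsilon_{sl}$. For $l<T_0$, we have $I_l(w)=\langle\tilde f_l,v(w)\rangle+\varepsilon_l(w)$. We work on the event of Lemma S.2, which has probability at least $1-2\kappa'$.

*(a) Noise.* With probability at least $1-\kappa'$,

$$n^{-1}\sum_{l\in\mathcal A}\varepsilon_l(w)^2\le C(S^{-1}+\|w\|^2)\quad\text{for all }w\in\mathcal V.\tag{S.2}$$

To prove this, condition on factors, loadings and the data of $\mathcal B$. This fixes $\mathcal V$, whose dimension is at most $n$. For unit vectors $x\in\mathbb R^{\mathcal A}$ and $w\in\mathcal V$, Hoeffding's inequality shows that $\sum_{l,s}x_lw_s\varepsilon_{sl}$ is sub-Gaussian with a constant parameter. Take $1/4$-nets of the two spheres, each with at most $9^n$ points. A union bound shows that the bilinear form has norm at most $C\sqrt n$, except with probability $2e^{-n}$. Markov's inequality handles the treated averages.

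*(b) Comparison weights.* Let $\tau=\sqrt{n/S}$ and $G_l=\langle\tilde f_l,\tilde\lambda_s\rangle$. Given the factors, let $a\in\mathbb R^{\mathcal B}$ minimize

$$E_0\Big(\omega-\sum_{l\in\mathcal B}a_lG_l\Big)^2+\tau\|a\|^2 ,$$

and let $e=\omega-\sum_la_lG_l$. Comparison with $a=0$ gives $E_0e^2+\tau\|a\|^2\le C_M$.

The curve $v^*=E_0[e\tilde\lambda_s]$ has $\|v^*\|_{(p)}\le C$. The first-order conditions read $\langle\tilde f_l,v^*\rangle=\tau a_l$, so

$$n^{-1}\sum_{l\in\mathcal B}\langle\tilde f_l,v^*\rangle^2\le C_M\tau/n\le C_M\rho^2 .$$

Thus $|\langle\tilde f_l,v^*\rangle|\le C\rho$ for all but a fraction $\kappa'$ of $\mathcal B$. Apply Lemma S.2 from $\mathcal B$ to the population and then from the population to $\mathcal A$. The same bound, with a larger $C$, holds for all but a fraction $3\kappa'$ of $\mathcal A$.

Put $w_s^*=S_0^{-1}\sum_{l\in\mathcal B}a_lY_{sl}$, so that $w^*\in\mathcal V$. Given the factors, $v(w^*)$ has mean $v^*$, because $E_1\tilde\lambda_s=E_0[\omega\tilde\lambda_s]$. Also $E_0(\sum_la_lY_{sl})^2\le C(1+1/\tau)$. Independence across groups yields

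$$E\|w^*\|^2+E\|v(w^*)-v^*\|_2^2\le C(1+1/\tau)/S\le C\rho^2 .$$

With probability at least $1-\kappa'$, both norms are at most $C\rho$. Together with (S.2), this gives $|I_l(w^*)|\le C\rho$ for all but a fraction $4\kappa'=\kappa/(3J)$ of $\mathcal A$. Consequently,

$$q(\hat w)+\|\hat w\|\le q(w^*)+\|w^*\|\le C\rho .$$

*(c) The policy period.* By the last display and (S.2), $|\langle\tilde f_l,v(\hat w)\rangle|\le C\rho$ for all but a fraction $5\kappa'$ of $\mathcal A$. Moreover,

$$\|v(\hat w)\|_{(p)}\le C(1+\sqrt S\,\|\hat w\|)\le C\sqrt S\rho .$$

By Lemma S.2, an independent draw $\tilde f$ has $|\langle\tilde f,v(\hat w)\rangle|>C\rho$ with conditional probability at most $6\kappa'$. The excluded events have total probability at most $4\kappa'$.

By Assumption 3.1, the law of $v(\hat w)$ given the factors depends only on $f_1,\dots,f_{2n}$. Since $t-2n\ge n$, replacing $\tilde f$ by $\tilde f_t$ changes the probability by at most $\varrho(n)\le\kappa'$.

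Finally, given factors, loadings and pre-treatment data, $\varepsilon_t(\hat w)$ is centered with variance at most $C(S^{-1}+\|\hat w\|^2)$. Chebyshev's inequality costs another $\kappa'$. Hence

$$\mathbb P\big(|I_t(\hat w)-\langle\phi,\delta_t\rangle|>C\rho\big)\le12\kappa'=\kappa/J .$$

A union bound over $j$ proves the claim for $\hat\theta_b$. The displayed rate follows from this, Theorem 3.1(i) and Theorem 3.2(i). $\square$

### S.1.2 Lower bounds

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ and $D(P,P')=\int(dP-dP')^2/(dP+dP')$. Then $H^2\le D\le2H^2$, total variation is at most $H$, and $H^2$ is subadditive over products.

Let $\nu$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density is Lipschitz with bounded support. Two shifts of $\nu$ at distance $x$ therefore have $H^2\le Cx^2$.

**Proof of Theorems 3.1(ii), 3.1(iii) and 3.2(i).** Choose $\mathbf a\in\mathbb R^J$ such that $Z\mathbf a$ has positive entries, no entry of $\mathbf a$ is zero, and $z'\mathbf a\ne0$. This is possible because the first condition defines a nonempty open set.

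Let $\lambda_s^0$ consist of $r$ random signs. Let $f_l^0$ have first entry 1 and random signs elsewhere. All random signs in this proof are independent and uniform.

*(a) The term $S^{-1/2}$.* Take factors $f_l^0$, loadings $\mathbf a_j\lambda_s^0$, and

$$\alpha_{sl}(u)=\mathbf a\big(f_l^{0\prime}\lambda_s^0+e^u+\nu_{sl}\pm cS^{-1/2}d_s1\{l=t\}\big),$$

with independent copies $\nu_{sl}$ of $\nu$. Both models are in $\mathcal P_{\rm both}$; Assumption 3.3(ii) follows from Chebyshev's inequality. For small $c$, their total variation distance is at most $1/4$. Hence $R(\mathcal P_{\rm both})\ge cS^{-1/2}$.

This also proves Theorem 3.2(i) when $T>S$. In (b) and (c) we may therefore assume $T\le S^{C_M}$.

*(b) The example.* Let $m$ be the smallest even integer above $\min\{JN,\log_2(16ST)\}$. Take $h,g,\beta_0,\mathsf Q$ from Lemma S.3, so that $h^{2p}\ge c\epsilon$. For $0<\sigma\le c_2h^p/2$, set

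$$\beta_j=\mathbf a_j\beta_0,\qquad f_{jl}=f_l^0+\sigma\zeta_l\,g\,\mathbf e_1,\qquad \lambda_{js}=\mathbf a_j(\lambda_s^0+\sigma\xi_s\,g\,\mathbf e_1),$$

where $\mathbf e_1$ is the first unit vector. Let $\xi_s=1$ for treated groups, and let $\zeta_t$ be a random sign. The remaining variables depend on the class.

| Class | $\zeta_l$ for $l\ne t$ | $\xi_s$ for controls |
|---|---|---|
| $\mathcal P_{\rm ov}$ | 0 | random signs |
| $\mathcal P_{\rm st}$ | random signs | 0 |
| $\mathcal P_{\rm both}$ | random signs | random signs |

In the first and third rows, overlap holds with $\omega=2\cdot1\{\xi_s=1\}$. In the second and third, the factors are i.i.d.

Define models $\mathbb P^\pm$ by $\delta_{\cdot t}=\mp\mathbf a\sigma^2g^2$, with zero effects in other periods. Given factors and loadings, generate the cells independently by

$$\alpha_{sl}=\mathbf a(f_l^{0\prime}\lambda_s^0+Q_{sl}),\qquad Q_{sl}\sim\mathsf Q(\gamma_{1sl},\gamma_{2sl}),$$

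$$\gamma_{1sl}=\sigma(\xi_s+\zeta_l\lambda_{s1}^0),\qquad \gamma_{2sl}=\sigma^2(\zeta_l\xi_s\mp d_s1\{l=t\}).$$

Expanding $f_{jl}'\lambda_{js}$ and using Lemma S.3(ii) shows that (1) holds for every $u$, with conditionally centered errors. Lemma S.3(i) gives Assumption 3.2. Assumption 3.3 holds because $\lambda_s^0$ is independent of $\xi_s$ and $|\sigma g|\le c_2$ is small. The two parameters satisfy $|\theta^+-\theta^-|\ge c\sigma^2$.

*(c) Indistinguishability.* Compare the laws of the data under $\mathbb P^+(\cdot\mid\zeta_t=1)$ and $\mathbb P^-(\cdot\mid\zeta_t=-1)$. Under these laws,

$$\gamma_{2st}=\pm\sigma^2(\xi_s-d_s).$$

Replace every cell by the surrogate in Lemma S.3(iii). By the choice of $m$, this changes each law by at most $1/16$ in total variation. The surrogate data arise by a fixed randomization from $f^0$, $\lambda^0$ and the variables

$$W_{sl}=\nu_{sl}+\gamma_{2sl}/c_2 .$$

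Condition on $(\zeta_l)_{l\ne t}$, so that the vectors $(W_{sl})_l$ are independent across groups. For a treated group their two laws agree, since $\xi_s=d_s$. In the second row of the table, the same holds for controls.

For a control in the other rows, let $L_\xi$ be the density of $(W_{sl})_{l\ne t}$ given $\xi_s=\xi$. Let $\ell_\pm$ be the density of $\nu\pm\sigma^2/c_2$. The two joint densities are

$$q_\pm=\tfrac12(L_1\ell_\pm+L_{-1}\ell_\mp).$$

Their difference and sum both factor:

$$q_+-q_-=\tfrac12(L_1-L_{-1})(\ell_+-\ell_-),\qquad q_++q_-=\tfrac12(L_1+L_{-1})(\ell_++\ell_-).$$

Hence $D(q_+,q_-)=\frac12D(L_1,L_{-1})D(\ell_+,\ell_-)$. This is zero in the first row and at most $CT\sigma^8$ in the third.

Take $\sigma=c_2h^p/2$ in the first two rows, and $\sigma^2=c\min\{h^{2p},(ST)^{-1/4}\}$ in the third. Summing over groups, the surrogate laws are within $1/8$ in total variation when $c$ is small. The two conditional laws are thus within $1/4$.

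Suppose an estimator had error below $|\theta^+-\theta^-|/2$ with probability at least $1-\kappa$ under both $\mathbb P^\pm$. Each conditional probability of this event would be at least $1-2\kappa\ge3/4$. The two events are disjoint, so the conditional laws would be at distance at least $1/2$. This contradiction gives $R\ge c\sigma^2$ in each class. With (a) and Theorem 3.1(i), it proves Theorems 3.1(ii) and 3.2(i).

*(d) Non-identification.* Take the smallest even $m>JN$, so that $h\asymp1/N$. Use the first row with $\sigma=c_2h^p/2$, and fix $\zeta_t=\pm1$ in the two models. The surrogates are now exact and $q_+=q_-$. This proves Theorem 3.1(iii). $\square$

### S.1.3 Corollaries

**Proof of Corollary 3.1.** For large $S$, the condition $\epsilon\lesssim S^{-1/2}$ is equivalent to $N\log S\gtrsim S^{1/(2p)}$. The condition $(ST)^{-1/4}\lesssim S^{-1/2}$ is equivalent to $T\gtrsim S$. Necessity follows from Theorem 3.2(i). For sufficiency, use Theorem 3.1(i) under the first condition and Theorem 3.2(ii) under the second. $\square$

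**Proof of Corollary 4.1.** Integrating an estimated curve against $\phi$ estimates $\theta$ with error at most $\sup|\phi|$ times the $L^1$ error. This gives (i). For (ii), take $\phi=\sum_{i\le k}P_i(u_0)P_i$, for which $\theta=z'\delta_{\cdot t}(u_0)$. $\square$

## S.2 Technical Details for the Main Proofs

**Lemma S.1.** Under Assumption 3.2, $E[\hat\alpha_{sl}\mid\alpha_{sl}]=\Pi_K\alpha_{sl}$ for $K\le N$. If $K-1\le N/2$, then also
$$\mathrm{Var}(\hat\alpha_{jsl}(u)\mid\alpha_{sl})\le Ce^{2K^2/N}N^{-1}\sum_{k<K}P_k(u)^2 .$$

*Proof.* It suffices to treat one stratum, with quantile function $Q$. Put $\tilde Q=\sum_iy_{(i)}b_i$. The $i$th uniform order statistic has density $Nb_i$, so $E\tilde Q=\mathsf DQ$ with $\mathsf D$ as in Lemma S.5. Hence $E\langle\tilde Q,P_k\rangle=\mu_k\langle Q,P_k\rangle$, which gives the mean.

Sorting is 1-Lipschitz in the Euclidean norm. For any $\varphi$, the statistic $\langle\tilde Q,\varphi\rangle$ is therefore a Lipschitz function of $(U_1,\dots,U_N)$, with squared constant at most

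$$C\sum_i\langle b_i,\varphi\rangle^2=CN^{-1}\langle\mathsf D\varphi,\varphi\rangle .$$

The Poincaré inequality on the unit cube bounds its variance by this quantity. Take $\varphi=\sum_{k<K}\mu_k^{-1}P_k(u)P_k$, and use $\mu_k^{-1}\le\exp(\sum_{i\le k}4i/N)\le e^{2K^2/N}$. $\square$

**Lemma S.2.** Under the conditions of Theorem 3.2(ii), let $\mathsf P$ be the law of $\tilde f_l$, and let $\mathsf P_{\mathcal T}$ be its empirical law on a block $\mathcal T$. With probability at least $1-2\kappa'$, for both blocks, all curves $v$ and all $x\ge0$,
$$\mathsf P\big\{|\langle\tilde f,v\rangle|>x+CS^{-1/2}\|v\|_{(p)}\big\}\le\mathsf P_{\mathcal T}\big\{|\langle\tilde f,v\rangle|>x\big\}+\kappa',$$
and the same holds with $\mathsf P$ and $\mathsf P_{\mathcal T}$ exchanged.

*Proof.* For an integer $K'\ge1$, Lemma S.4 gives

$$|\langle\tilde f-\Pi_{K'}\tilde f,v\rangle|=|\langle\tilde f-\Pi_{K'}\tilde f,\,v-\Pi_{K'}v\rangle|\le CK'^{-2p}\|v\|_{(p)}.\tag{S.3}$$

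Each set $\{|\langle\Pi_{K'}\tilde f,v\rangle|>x\}$ is a disjoint union of two half-spaces in dimension $(r+1)K'$. Let $\Delta$ be the supremum of $|\mathsf P_{\mathcal T}-\mathsf P|$ over these sets.

Split $\mathcal T$ into residue classes modulo $k$, and couple each class to an i.i.d. sequence by Lemma S.6(i). The expected fraction of mismatches is at most $\varrho(k)$. Lemma S.6(ii) then gives

$$E\Delta\le\varrho(k)+C\sqrt{kK'/n}.$$

Choose a large constant $k$, and then $K'=\lfloor cn\rfloor$ with small $c$, so that $E\Delta\le\kappa'^2$. Markov's inequality gives $\Delta\le\kappa'$ except with probability $\kappa'$. Since $n\ge c_MS^{1/(4p)}$, we have $K'^{-2p}\le CS^{-1/2}$. Applying (S.3) on both sides completes the proof. $\square$

**Lemma S.3 (concealed oscillations).** There are constants $c_1,c_2,c,C>0$, depending only on $p$ and $\phi$, with the following property. Let $m\in[2,3JN]$ be even and put $h=c_1(mJN)^{-1/2}$. Then there exist functions $\beta_0,g$ and laws $\mathsf Q(\gamma_1,\gamma_2)$ of a random quantile function $Q$, defined for $|\gamma_1|,|\gamma_2|\le c_2h^p$, such that:

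(i) $g(0)=0$, $|g|\le1$, $\|h^pg\|_{(p)}\le C$ and $|\int\phi g^2|\ge c$. Almost surely, $\|Q\|_{(p)}\le C$ and $Q'\ge1/4$.

(ii) $EQ(u)=\beta_0(u)+\gamma_1g(u)+\gamma_2g(u)^2$ for every $u\in[0,1]$.

(iii) The marginal law of $JN$ draws from $Q$ is within $2^{-m}1\{m\le JN\}$ in total variation of a surrogate law. The surrogate is obtained from $W=\nu+\gamma_2/c_2$ by a randomization that does not depend on $(\gamma_1,\gamma_2)$.

*Proof.* We have $mh\le\sqrt3c_1$. The constants $c_1$ and $c_2$ are taken small enough for each claim below.

*(a) Random shifts of the quantile level.* Fix a closed interval $\mathcal I\subset(0,1)$ on which $\phi$ has no zero, with midpoint $u_0$. Fix a smooth $\psi$ that vanishes on $\mathcal I$ and satisfies $\int_0^{u_0}\psi=-1$ and $\int_0^1\psi=0$.

For $|x|\le mh$, let $\Xi_x$ be the quantile function of the density $1+x\psi$ on $[0,1]$. It has $\|\Xi_x\|_{(p)}\le C$ and $\Xi_x'\ge1/2$. The corresponding distribution function equals $v-x$ for $v\in\mathcal I$. Hence, for every function $\chi$ supported in $\mathcal I$,

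$$\chi(\Xi_x(u))=\chi(u+x),\qquad u\in[0,1].\tag{S.4}$$

*(b) Decomposition of $g^2$.* Let $X+m/2$ be binomial$(m,1/2)$. Put $h_1=h$, $h_2=h/2$ and $\mathsf A_i\chi(u)=E\chi(u+h_iX)$. Fix a smooth $\chi_1$ with values in $[0,1]$, supported in the interior of $\mathcal I$ and equal to 1 near $u_0$. Define

$$\bar\chi=\mathsf A_1\chi_1,\qquad \chi_2=\tfrac12\sum_{k<p}(I-\mathsf A_2)^k\bar\chi^2,\qquad g_i(u)=\mathsf A_i\chi_i(u)\cos(\pi u/h_i)\quad(i=1,2).$$

Set $g=g_1$ and $g_3=g^2-g_2$. All these functions are supported in $\mathcal I$, and $\bar\chi$ and $\chi_2$ have uniformly bounded derivatives of each order. Since $\bar\chi=1$ on a fixed interval, the claims about $g$ follow.

The sum defining $\chi_2$ telescopes when $\mathsf A_2$ is applied, so

$$g_3=\tfrac12\bar\chi^2+\tfrac12\big[(I-\mathsf A_2)^p\bar\chi^2\big]\cos(2\pi u/h).$$

Because $EX=0$ and $EX^2=m/4$, Taylor's theorem gives

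$$\|(I-\mathsf A_2)\chi\|_{(k)}\le mh^2\|\chi\|_{(k+2)}\le h\|\chi\|_{(k+2)} .$$

The bracket in $g_3$ thus has $\|\cdot\|_{(p)}\le Ch^p$. Consequently $\|g_3\|_{(p)}\le C$.

*(c) The law of $Q$.* Draw a type $i$ uniformly from $\{1,2,3\}$. For $i=1,2$, draw $X$ and a sign $\varsigma$ with

$$E[\varsigma\mid X]=(-1)^X\gamma_i/(c_2h^p).$$

Then put

$$Q=\Gamma_{i,\varsigma}\circ\Xi_{h_iX},\qquad \Gamma_{i,\varsigma}(v)=e^v+3c_2\varsigma h^p\chi_i(v)\cos(\pi v/h_i).$$

For $i=3$, put $Q(u)=e^u+3c_2Wg_3(u)$. Since $|W|\le2$, the bounds on $Q$ in (i) hold.

We have $\cos(\pi(u+h_iX)/h_i)=(-1)^X\cos(\pi u/h_i)$. By (S.4), the mean of $Q$ under type $i\le2$ is $E\exp(\Xi_{h_iX})+3\gamma_ig_i$. Under type 3 it is $e^u+3\gamma_2g_3$. Average over types and use $g_2+g_3=g^2$. This gives (ii), with a function $\beta_0$ that does not depend on $(\gamma_1,\gamma_2)$.

*(d) Concealment.* Define the surrogate by making $\varsigma$ uniform and independent of $X$. It depends on $(\gamma_1,\gamma_2)$ only through $W$.

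Under type $i\le2$, the draws are $\Gamma_{i,\varsigma}(V_1),\dots,\Gamma_{i,\varsigma}(V_{JN})$. Given $(X,\varsigma)$, the $V_k$ are i.i.d. with density $1+h_iX\psi$. The total variation distance between the true and surrogate laws of $(\varsigma,V)$ is at most the $L^2([0,1]^{JN})$ norm of

$$E\Big[(-1)^X\prod_k\big(1+h_iX\psi(v_k)\big)\Big].$$

Expand the product. The products of $\psi(v_k)$ over different index sets are orthogonal, because $\int\psi=0$. The squared norm is therefore

$$\sum_{k=0}^{JN}\binom{JN}{k}(h_i\|\psi\|_2)^{2k}\big(E[(-1)^XX^k]\big)^2 .$$

The expectation is proportional to an $m$th difference of a polynomial of degree $k$, so it vanishes for $k<m$. In particular, the sum is zero if $m>JN$.

For $k\ge m$, use $|X|\le m$ and $\binom{JN}k\le(eJN/m)^k$. The sum is at most

$$\sum_{k\ge m}\big(ec_1^2\|\psi\|_2^2\big)^k\le4^{-m}.$$

This proves (iii). $\square$

## S.3 Preliminary Lemmas

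**Lemma S.4.** For vector-valued $v$, we have $\|v-\Pi_Kv\|_2\le CK^{-p}\|v\|_{(p)}$, with $C$ independent of the dimension. For scalar $v$, we have $\sup|\Pi_Kv|\le C\|v\|_{(1)}$.

*Proof.* For scalar $v$, Canuto and Quarteroni (1982) give $\|v-\Pi_Kv\|_2^2\le CK^{-2p}\sum_{i\le p}\|v^{(i)}\|_2^2$. Summing over coordinates gives the first claim.

By Jackson's theorem, some polynomial $v_K$ of degree below $K$ has $\sup|v-v_K|\le C\|v\|_{(1)}/K$. Since $P_k^2\le2k+1$, we have $\sup|\Pi_K(v-v_K)|\le K\|v-v_K\|_2$. The second claim follows. $\square$

**Lemma S.5 (Derriennic, 1981).** The self-adjoint operator $\mathsf D\varphi=N\sum_{i=1}^N\langle b_i,\varphi\rangle b_i$ satisfies $\mathsf DP_k=\mu_kP_k$ for $k<N$.

**Lemma S.6.**

(i) (Berbee, 1979.) Let $X_1,X_2,\dots$ take values in a Polish space. Suppose the absolute regularity coefficient between each $X_i$ and its predecessors is at most $b$. Then, on an enlarged space, there are independent $X_i^*$ with the same marginal laws and $\mathbb P(X_i\ne X_i^*)\le b$.

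(ii) (Devroye and Lugosi, 2001, Chapters 3–4.) For $n$ i.i.d. points in $\mathbb R^d$, the expected supremum over half-spaces of the absolute difference between empirical and true probabilities is at most $C\sqrt{d/n}$, with $C$ universal.
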